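# On the Best Contraction Factor of Stochastic Dynamic Programming Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

In prediction problems TD(λ) contracts the error by a factor that vanishes as λ → 1, whereas Q-learning contracts it by the discount factor γ. We show that, in finite discounted problems with at least two actions per state, this difference cannot be removed at finite expected cost. Consider any adaptive sampling rule that satisfies the contraction and variance conditions of Jaakkola, Jordan, and Singh (1994) around the optimal Q-values, with norm and constants independent of the costs. If it uses finitely many samples on average, its factor is at least γ, whatever the transition probabilities. With at least four states and A actions in each, a change of norm and a nondegenerate re-encoding of the Q-values can enlarge the worst-case margin 1 − γ at most by the ratio A/(A − 1).

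We also find the price of doing better, for bounded costs and fixed states, actions and discount. A factor below γ is impossible if the probability of using more than n samples is uniformly o(log log n / n), while factor zero is attained with probability O(log log n / n). If an additive error ε is allowed, the expected number of samples required is Θ(log(1/ε)).

---

A learner that builds new estimates from old ones must decide how far to look ahead. Looking further costs samples and adds variance, and the hoped-for return is that less of the old error survives. In prediction this exchange is always available. The TD(λ) estimate of Sutton (1988) reduces the error in expectation by the factor γ(1 − λ)/(1 − γλ), which can be made as small as one likes.

Jaakkola, Jordan, and Singh (1994) placed TD(λ) and the Q-learning algorithm of Watkins (1989) in one convergent class, defined by a contraction condition and a variance condition. It is natural to ask whether this class contains an algorithm that does for control what TD(λ) does for prediction. The known candidates each give something up. Methods that cut their traces keep the optimal values as their limit, but their worst-case guarantee is no better than γ (Munos et al., 2016). Other multi-step methods obtain a smaller factor around a different limit (Kozuno et al., 2021; Daley, 2026; Ghanem & Ghogho, 2026). Multi-step greedy operators have both the small factor and the right limit, but each application requires solving a control problem (Efroni et al., 2018). The closest lower bound we know is that of Rowland, Dabney, and Munos (2020) for off-policy evaluation. It measures what the samples fail to cover, and it is zero when every state-action pair is sampled.

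We prove that the factor γ is optimal even when the learner can sample any pair at will, and we determine how heavy the sampling must be for this to fail. The obstruction is the corner of the minimum operator. Such corners are known to prevent unbiased estimation (Blumenthal & Cohen, 1968; Hirano & Porter, 2012), and links between smoothness and sequential sample size appear in Wolfowitz (1947) and Nacu and Peres (2005). A contraction, however, tolerates a bias proportional to the current error, so there is a constant to be determined.

On the constructive side, randomized multilevel estimators remove bias by occasionally taking very large samples (McLeish, 2011; Rhee & Glynn, 2015; Blanchet & Glynn, 2015). At a corner, the usual construction has finite variance with tails of order $(\log n)^{1+\delta}/n$, for $\delta>0$. Truncated at bias ε, it has a variance-cost product of order $\log^2(1/\epsilon)$ (cf. Asi et al., 2021). For optimal Q-values we reduce these orders to $\log\log n/n$ and $\log(1/\epsilon)$ and prove both optimal.

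We first define sampled backups. We then state a general theorem on the smoothness of their means and apply it to tables of Q-values and to other direct methods. The matching construction follows, and the general theorem is proved at the end.

## Markov decision problems and sampled backups

Let $S$ be a finite set of states, let $U(i)$ be the finite set of actions at state $i$, and fix $\gamma\in(0,1)$. A problem $M$ specifies transition probabilities $p_{ij}(u)$ and random costs in $[-1,1]$ with means $c(i,u)$. A *table* is a real function of state-action pairs. We write

$$V_Q(i)=\min_u Q(i,u),\qquad (pV)(i,u)=\sum_j p_{ij}(u)V(j).$$

The optimal table $Q^*$ is the unique solution of $Q=c+\gamma pV_Q$. Reading this equation backwards, a given table $Q$ is optimal for the mean costs

$$c_p(Q)=Q-\gamma pV_Q, \tag{1}$$

and $c_p(sQ)=s\,c_p(Q)$ for $s\ge0$.

A *query* to $(i,u)$ returns a fresh sample of the cost and the successor state. A *sampling procedure* makes queries one at a time, using earlier answers and its own randomness to choose the next query or to stop. It stops w.p.1, after $\tau$ queries, and returns an output. A *backup* assigns to each parameter vector $\theta\in\mathbb R^d$ a sampling procedure with output $F\in\mathbb R^d$. No regularity in $\theta$ is assumed. The associated learning rule is

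$$\theta_{n+1}(x)=(1-\alpha_n(x))\theta_n(x)+\alpha_n(x)F_n(x).$$

Let $\theta^*_M$ be the intended limit in problem $M$. We study the conditions

$$\|\mathrm E_M\{F\}-\theta_M^*\|\le\rho\,\|\theta-\theta_M^*\|+\epsilon, \tag{2}$$

$$\mathrm{Var}_M\{F(x)\}\le C\,(1+\|\theta-\theta_M^*\|)^2, \tag{3}$$

required for all $\theta$ and $x$. We call $\rho\ge 0$ the *factor* and $\epsilon\ge0$ the *slack*. With zero slack and a weighted maximum norm $\|\theta\|=\max_x|\theta(x)|/W(x)$, these are assumptions 3 and 4 of Theorem 1 of Jaakkola et al. (1994). Throughout, the norm and the constants $\rho,\epsilon,C$ are the same for all problems in the class under discussion.

Q-learning queries each pair once and has factor γ. If each state has only one action, a backup can draw $n$ with probability $(1-\lambda)\lambda^{n-1}$ and return the $n$-step estimate from each state. It then has the factor of TD(λ) and makes $|S|/(1-\lambda)$ queries on average. Both backups have zero slack.

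The lower bounds use only the problems $M(p,c)$ in which the costs are $\pm1$, independent of the successor state, with $\|c\|_\infty\le1/2$. When $p$ is understood we write $\mathrm E_c$ and $\mathrm P_c$, and we set

$$G(n)=\sup_{\|c\|_\infty\le1/2}\mathrm P_c\{\tau>n\}.$$

In the problem with $c=0$ every policy is optimal.

## Lower bound for Q-values

The mean output of a cheap procedure must be nearly linear in $c$ at most small scales, while $Q^*$ is equally far from linear at every scale. To make this precise, call a finite list of weights $w_l$ and tables $c_l$ a *relation* if

$$\sum_l w_l=0,\qquad \sum_l w_lc_l=0,\qquad \|c_l\|_\infty\le2 .$$

The *defect* of an output $f$ at scale $0<s\le1/4$ is

$$D(s)=\frac1s\sum_l w_l\,\mathrm E_{sc_l}\{f\}. \tag{4}$$

It vanishes if the mean output is affine in $c$. The following theorem is proved in the last section.

**Theorem 1** *Fix $p$, a relation, and a sampling procedure whose real output satisfies $\mathrm E_c\{f^2\}\le\sigma^2$ for all $\|c\|_\infty\le1/2$.*

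*1) For an absolute constant $K$,*
$$\sum_{k\ge2}D(2^{-k})^2\le K\sigma^2\Big(\sum_l|w_l|\Big)^2\,\mathrm E_0\{\tau\}.$$

*2) If $G(n)=o(\log\log n/n)$, then*
$$\frac1J\sum_{k=J+1}^{2J}|D(2^{-k})|\to0\qquad\text{as }J\to\infty .$$

To use the theorem we need a relation whose defect is kept away from zero by the contraction condition.

**Theorem 2** *Let every state have at least two actions, and fix any transition probabilities $p$ and any weighted maximum norm. Suppose that a backup with $\theta^*=Q^*$ satisfies Equations 2 and 3 on all the problems $M(p,c)$, with $\rho<\gamma$.*

*1) There is $a>0$, depending only on $\gamma,\rho,C$ and the norm, such that whenever $\delta=\epsilon+\|\theta\|\le a$, the procedure used at $\theta$ has*
$$\mathrm E_0\{\tau\}\ge a\log(1/\delta).$$
*The expectation is infinite if $\delta=0$.*

*2) If $\epsilon=0$, the procedure used at $\theta=0$ has*
$$\limsup_{n\to\infty}\frac{n\,G(n)}{\log\log n}>0 .$$

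**Proof.** Let $\zeta$ be a table with entries $\pm1$ in which both signs occur at every state, and let $\mathbf 1$ be the table of ones. Then $V_\zeta=V_{-\zeta}=-1$, so Equation 1 gives the following costs for every $p$.

| Table $Q_l$ | Costs $c_l=c_p(Q_l)$ | Weight $w_l$ |
|---|---|---|
| $\zeta$ | $\zeta+\gamma\mathbf 1$ | $(1-\gamma)/2$ |
| $-\zeta$ | $-\zeta+\gamma\mathbf 1$ | $(1-\gamma)/2$ |
| $\mathbf 1$ | $(1-\gamma)\mathbf 1$ | $-\gamma$ |
| $0$ | $0$ | $2\gamma-1$ |

The weights and costs form a relation, but $\sum_lw_lQ_l=-\gamma\mathbf 1$.

The optimal table of $M(p,sc_l)$ is $sQ_l$, so Equation 2 yields

$$\|\mathrm E_{sc_l}\{F\}-sQ_l\|\le\rho s\|Q_l\|+\delta .$$

The three nonzero tables have norm $\|\mathbf 1\|$, and the absolute values of their weights sum to one. The vector $D(s)$ of defects of the coordinates of $F$ therefore satisfies $\|D(s)+\gamma\mathbf 1\|\le\rho\|\mathbf 1\|+2\delta/s$. Thus

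$$\|D(s)\|\ge a_1-a_2\,\delta/s, \tag{5}$$

where $a_1=(\gamma-\rho)\|\mathbf 1\|>0$ and $a_2=2$.

The tables $Q^*$ are uniformly bounded. For $\delta\le1$, Equations 2 and 3 consequently bound $\mathrm E_c\{F(x)^2\}$ uniformly in $c$ and $x$, and Theorem 1 applies to each coordinate.

By Equation 5, $\|D(2^{-k})\|\ge a_1/2$ for all $2\le k\le\log_2(a_1/(2a_2\delta))$. Summing part 1 of Theorem 1 over the coordinates, and using the equivalence of norms on $\mathbb R^d$, gives the first assertion. When $\delta=0$ we have $\|D(s)\|\ge a_1$ at every scale. The conclusion of part 2 of Theorem 1 then fails for some coordinate, which gives the second assertion. □

The theorem allows both the backup and the weights $W$ to be designed with knowledge of $p$. Nor is the bound a matter of how ties are broken. Part 1 applies to all tables near zero, including those with a unique greedy action at every state.

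## Lower bound for direct methods

One might try to escape Theorem 2 by storing something other than the Q-values, or by measuring the error differently. An algorithm can separate values from advantages, enlarge the gaps between actions (Bellemare et al., 2016), keep several tables, or add tables that vanish at the solution.

We call a backup *direct* if its limit depends on the problem only through the optimal table: $\theta_M^*=\psi(Q_M^*)$. The dimension $d$ is arbitrary, and $\psi$ need not be linear or continuous. We require the encoding to be *nondegenerate*, meaning that $\psi$ is bounded on bounded sets and that, for some constant $\Lambda$,

$$\|V_Q\|_\infty\le\Lambda\,\|\psi(Q)-\psi(0)\|. \tag{6}$$

Equation 6 holds whenever the optimal values can be read from the limit by a Lipschitz map.

**Theorem 3** *Let there be at least four states, each with $A\ge2$ actions, and fix any norm on $\mathbb R^d$. Suppose that a direct backup with a nondegenerate encoding satisfies Equations 2 and 3 on the problems $M(p,c)$, for all $p$ and $c$, with*

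$$\rho<\gamma_A:=1-\frac{A}{A-1}(1-\gamma).$$

*Then each conclusion of Theorem 2 holds for some $p$. Here $\delta=\epsilon+\|\theta-\psi(0)\|$, the point $\theta=0$ is replaced by $\psi(0)$, and $a$ may also depend on $\psi$ and $A$.*

**Proof.** Translate the parameters so that $\psi(0)=0$. Since $\gamma_A>\rho\ge0$, the number $\beta=(\gamma-1/A)/(1-\gamma)$ is positive. It satisfies

$$\beta+1/A=\gamma(1+\beta),\qquad \beta=\gamma_A(1+\beta). \tag{7}$$

We know nothing about linear combinations of the values of $\psi$. We will therefore produce the same unknown combination under two different transition laws and cancel it.

Label the actions $1,\dots,A$. For a two-element set $I\subset\{1,2,3,4\}$ and an action $u$, let $Q_{I,u}$ equal $-1$ at the pairs $(i,u)$ with $i\in I$, and $+1$ at all other pairs. Let $\mathcal Q$ be the family of these $6A$ tables, and put

$$h(s)=\max_{Q\in\mathcal Q}\|\psi(sQ)\|.$$

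Equation 6 gives $h(s)\ge s/\Lambda$.

Fix $Q=Q_{I,u}$. Split $\{1,2,3,4\}$ into two-element sets $B$ and $B'$, each containing one element of $I$. For any function $X$ of tables, define the signed average

$$\langle X\rangle=\frac1{2A}\sum_{v=1}^A\big[X(Q_{B,v})-X(Q_{B',v})\big].$$

Let $\chi$ be $1$ on $B$, $-1$ on $B'$, and zero at the other states. The signed averages of the tables and of their value functions are

$$\bar Q(i,v)=-\chi(i)/A,\qquad \bar V(i)=-\chi(i).$$

On the first four states, the pair $(\bar V,V_Q)$ takes all four values in $\{-1,1\}^2$. For either choice of sign, $\bar V\pm\beta V_Q$ therefore equals $1+\beta$ at one state and $-(1+\beta)$ at another. By Equation 7, all entries of $\bar Q\pm\beta Q$ have absolute value at most $\gamma(1+\beta)$. By sending each state-action pair to a suitable mixture of those two states, we obtain transition probabilities $p^\pm$ with

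$$\bar Q\pm\beta Q=\gamma\,p^\pm(\bar V\pm\beta V_Q).$$

By Equation 1 this says that $\langle c_{p^\pm}\rangle\pm\beta\,c_{p^\pm}(Q)=0$. Adding the zero table with weight $\mp\beta$ gives a relation. Let $D_Q^\pm(s)$ be its defect under $p^\pm$.

The nonzero tables in the relation belong to $\mathcal Q$ and carry total absolute weight $1+\beta$. Equation 2 thus gives

$$\big\|sD_Q^\pm(s)-\langle\psi(s\,\cdot)\rangle\mp\beta\psi(sQ)\big\|\le\rho(1+\beta)h(s)+(1+2\beta)\delta .$$

The vector $\langle\psi(s\,\cdot)\rangle$ is the same for both signs. Subtracting,

$$2\beta\|\psi(sQ)\|\le s\|D_Q^+(s)\|+s\|D_Q^-(s)\|+2\rho(1+\beta)h(s)+2(1+2\beta)\delta .$$

Apply this to a table attaining $h(s)$. Equation 7 and the bound $h(s)\ge s/\Lambda$ give

$$\sum_{Q\in\mathcal Q}\big(\|D_Q^+(s)\|+\|D_Q^-(s)\|\big)\ge\frac{2(1+\beta)(\gamma_A-\rho)}{\Lambda}-2(1+2\beta)\frac\delta s .$$

This is Equation 5 for a sum over $12A$ relations and transition laws, none of which depends on $s$. Second moments are uniformly bounded for $\delta\le1$, because $\psi$ is bounded on bounded sets. We apply Theorem 1 to every coordinate of every term and finish as in Theorem 2. □

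At finite expected cost and zero slack, such a method can therefore at most double the margin $1-\gamma$, and its possible advantage disappears as $A$ grows. Some restriction on the limit is necessary. An indirect method with $\theta^*=(c,p)$ attains factor zero with one query per pair.

## A Monte Carlo backup for control

We now construct a backup that meets the lower bounds. Like TD(1), it ignores the current table. It selects a sequence of increasingly good policies and estimates the telescoping sum of their values, truncated at random as in McLeish (2011) and Rhee and Glynn (2015).

Two further devices are needed. First, the selection prefers policies that come early in a fixed list unless the data rule them out. Tied policies then rarely alternate, and most terms of the sum are exactly zero. This is the idea behind Hodges's superefficient estimator (see Le Cam, 1953). Second, the truncation is delayed when the data suggest that a change of policy is coming.

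Fix an order on the deterministic policies. Let $Q_\mu$ be the table of policy $\mu$, and let

$$g(\mu)=\|Q_\mu-Q^*\|_\infty$$

be its gap. At *level* $k\ge1$ we query every pair $n_k=2^k$ times and compute the gaps $\hat g_k(\mu)$ in the resulting empirical problem. Put $e_k=\max_\mu|\hat g_k(\mu)-g(\mu)|$.

By the contraction property of Bellman's equation, $Q_\mu$ and $Q^*$ are Lipschitz functions of $(c,p)$. Hoeffding's inequality therefore gives a constant $K_0$, depending only on the state and action sets and on γ, with

$$\mathrm P\{e_k>y\}\le K_0\exp(-n_ky^2/K_0)\qquad(y>0). \tag{8}$$

Set

$$r_k=\sqrt{32K_0\log(k+1)/n_k},$$

and let $\mu_k$ be the first policy with $\hat g_k(\mu)\le r_k$. There is one, since an empirically optimal policy has empirical gap zero.

A *rollout* of $\mu$ from $(i,u)$ takes action $u$, then follows $\mu$, and continues after each step with probability γ. The sum of its costs has mean $Q_\mu(i,u)$ and bounded variance. At level $k$ we estimate the table of a policy by averaging $n_k$ fresh rollouts from each pair. Let $\Delta_1$ be such an estimate of $Q_{\mu_1}$. For $k\ge2$, set $\Delta_k=0$ if $\mu_k=\mu_{k-1}$. Otherwise let $\Delta_k$ be the estimate of $Q_{\mu_k}$ minus that of $Q_{\mu_{k-1}}$, both made at level $k$.

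The warning of a coming change is

$$\kappa_k=\max_\mu\phi_k(\hat g_k(\mu)),\qquad \phi_k(y)=\max\{0,\min(y,\,3r_k-y)\}.$$

It determines the survival probabilities

$$q_1=1,\qquad q_{k+1}=\min\{q_k,\ 1/n_k+\kappa_k^2\}. \tag{9}$$

Choose a last level $J\in\{1,2,\dots,\infty\}$ and draw $\omega$ uniformly from $(0,1)$. Carry out the levels in order for as long as $k\le J$ and $\omega\le q_k$. This is possible because $q_k$ is known before level $k$ begins. The output is

$$F=\sum_{k\le J}\frac{1\{\omega\le q_k\}}{q_k}\,\Delta_k . \tag{10}$$

## Analysis of the Monte Carlo backup

**Theorem 4** *There is a constant $K$, depending only on the state and action sets and on γ, such that the following hold for every $J$ and every problem with costs in $[-1,1]$.*

*1) $\|\mathrm E\{F\}-Q^*\|_\infty\le K2^{-J/3}$, and $\mathrm E\{F\}=Q^*$ if $J=\infty$.*

*2) $\mathrm E\{\|F\|_\infty^2\}\le K$.*

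*3) $\mathrm P\{\tau>n\}\le K\log\log n/n$ for all $n\ge3$.*

*4) $\mathrm E\{\tau\}\le KJ$.*

In the proof, $K$ may change from line to line and $\|\cdot\|$ is the maximum norm. We imagine that the data of all levels are generated, independently of $\omega$, and we let $\mathcal G$ denote the collection of empirical problems. The definitions and Equation 8 give

$$\tfrac1{\sqrt2}\le r_{k+1}/r_k\le0.9,\qquad \mathrm P\{e_k>r_k/2\}\le K_0(k+1)^{-8},\qquad \mathrm E\{e_k^4\}\le K/n_k^2 .$$

Since $0\le\kappa_k\le\frac32r_k$, we always have

$$1/n_k\le q_k\le K\log(k+1)/n_k . \tag{11}$$

In particular the procedure stops w.p.1. Also $g(\mu_k)\le r_k+e_k$, so for $k\ge2$,

$$\mathrm E\{\|\Delta_k\|^2\mid\mathcal G\}\le K\,1\{\mu_k\ne\mu_{k-1}\}\,(r_k^2+e_{k-1}^2+e_k^2). \tag{12}$$

**Proof for (1).** By Equation 12, $\sum_k\mathrm E\{\|\Delta_k\|\}<\infty$. We may therefore take expectations term by term in Equation 10, and the $k$th term has mean $\mathrm E\{\Delta_k\}$. For finite $J$ the sum telescopes to $\mathrm E\{Q_{\mu_J}\}$. This is within $r_J+\mathrm E\{e_J\}\le K2^{-J/3}$ of $Q^*$. The case $J=\infty$ follows in the limit. □

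**Proof for (2).** By Minkowski's inequality it suffices to bound

$$\sum_k\big(\mathrm E\{\|\Delta_k\|^2/q_k\}\big)^{1/2}. \tag{13}$$

The first term is bounded. For $k\ge2$, let $H_k$ be the event that $e_{k-1}\le r_{k-1}/2$ and $e_k\le r_k/2$. Its complement has probability at most $Kk^{-8}$. By Equations 11 and 12 and the Cauchy-Schwarz inequality, the complement contributes at most $Kk^{-4}\log(k+1)$ to $\mathrm E\{\|\Delta_k\|^2/q_k\}$. The square roots of these contributions are summable.

On $H_k$, a policy with gap at most $r_k/2$ passes the tests at both levels $k-1$ and $k$. A policy with gap above $\frac32r_{k-1}$ fails both. Hence $\mu_k=\mu_{k-1}$ on $H_k$ unless some policy has a gap $g$ with

$$r_k/2<g\le\tfrac32r_{k-1}.$$

Call such a level *active*. Because $r_k$ decreases geometrically, each policy makes only a bounded number of levels active. There are thus at most $K$ active levels.

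Let $k$ be active, with $g$ as above. For every $j<k$ we have $g\le\frac32r_j$, so $\phi_j(g)=g$. Since $\phi_j$ is 1-Lipschitz, $\kappa_j\ge g-e_j$. Equation 9 now gives

$$\frac{g^2}{q_k}\le g^2+4+\sum_{j<k}n_jg^2\,1\{e_j>g/2\}.$$

By Equation 8, the expectation of the sum is at most

$$K_0\sum_j2^jg^2\exp\big(-2^jg^2/(4K_0)\big),$$

which is bounded uniformly in $g>0$. Also $g\le2/(1-\gamma)$. The contribution of $H_k$ is therefore at most

$$Kr_k^2\,\mathrm E\{1/q_k\}\le4K\,\mathrm E\{g^2/q_k\},$$

which is bounded. So is the sum in Equation 13. □

**Proof for (3).** Let $\tau_k$ be the number of queries at level $k$. Rollout lengths are geometric, so $\mathrm E\{\tau_k^2\mid\mathcal G\}\le Kn_k^2$. Put $m=\lceil\log_2n\rceil$. By Equation 11, level $m+1$ is reached with probability at most $K\log(m+2)/n$.

The number of queries made in the first $m$ levels has $L^2$ norm at most

$$\sum_{k\le m}K\sqrt{n_k\log(k+1)}\le K\sqrt{n\log(m+1)} .$$

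By Markov's inequality applied to its square, it exceeds $n$ with probability at most $K\log(m+1)/n$. Adding the two probabilities proves the claim. □

**Proof for (4).** Let $J$ be finite. By Equation 9,

$$\mathrm E\{\tau\}\le K\sum_{k\le J}n_k\mathrm E\{q_k\}\le KJ+K\sum_{k<J}n_k\mathrm E\{\kappa_k^2\}.$$

We have $\kappa_k^2\le2e_k^2+2\sum_\mu\phi_k(g(\mu))^2$ and $n_k\mathrm E\{e_k^2\}\le K$. For a fixed gap $g$ and $k<J$, the quantity $n_k\phi_k(g)^2$ is at most $2^kg^2$. It is zero unless $g<3r_k$, which forces $2^kg^2\le K\log J$. Summing a geometric series, each policy contributes at most $K\log J$, and the total is at most $KJ$. □

With $J=\infty$ the backup has factor zero and slack zero, and its tail matches part 2 of Theorem 2. With $J$ of order $\log(1/\epsilon)$ it has factor zero and slack ε, with a variance bound independent of ε, and its expected cost matches part 1.

## Conclusions

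Prediction and control share a convergence theorem, but they differ in what extra samples can buy. In prediction every positive factor is available at finite expected cost. In control, under uniform contraction and variance conditions, the best factor for Q-values stays at γ until the tail of the sample size reaches the order $\log\log n/n$, and at that order it drops to zero. Other nondegenerate encodings of the Q-values and other norms improve the margin $1-\gamma$ by at most the ratio $A/(A-1)$.

These results concern the worst-case factor of a single backup. They do not prevent traces from speeding up learning on a particular problem once the greedy policy is correct. The constant in Theorem 4 depends on the number of policies, and we have not tried to optimize it. The exact best factor of direct methods for a fixed $A$, which lies between $\gamma_A$ and γ, remains open.

## Proof of Theorem 1

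We compare each problem $M(p,sc_l)$ with $M(p,0)$ through its likelihood ratio. The iterated logarithm arises because one output, with one variance budget at $c=0$, must serve many scales. The same mechanism appears in sequential tests of a sign (Farrell, 1964) and in adaptive hypothesis testing (Spokoiny, 1996).

Rescale the weights so that $\sum_l|w_l|\le1$. In this section $K$ denotes an absolute constant and $\|\cdot\|_2$ is the norm of $L^2(\mathrm P_0)$. We use two standard inequalities for a martingale $X$ (Burkholder, 1973). Doob's inequality is

$$\mathrm E\{\max_{t\le n}X_t^4\}\le K\,\mathrm E\{X_n^4\}.$$

When $X_0=0$, Burkholder's inequality is

$$\mathrm E\{\max_{t\le n}X_t^4\}\le K\,\mathrm E\Big\{\Big(\sum_{t\le n}(X_t-X_{t-1})^2\Big)^2\Big\}.$$

Let the history at time $n$ consist of the procedure's own randomness and its first $n$ answers. For $t\le\tau$, let $\xi_t$ be the $t$th observed cost and let $a_{l,t}$ be the entry of $c_l$ at the $t$th queried pair. For $t>\tau$, let $a_{l,t}=0$ and let $\xi_t$ be an independent fair sign. Then $a_{l,t}$ is determined at time $t-1$, and under $\mathrm P_0$ each $\xi_t$ is a fair sign given the past.

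Successor states have the same law in all the problems. The density of $\mathrm P_{sc_l}$ with respect to $\mathrm P_0$ on the history at time $n$ is therefore the positive martingale

$$L_{l,n}=\prod_{t\le n}(1+sa_{l,t}\xi_t).$$

Define

$$Y_n=\sum_lw_lL_{l,n},\qquad Z_{l,n}=\max_{t\le n}|L_{l,t}-1|,\qquad v_n=s^4\,\mathrm E_0\{(\tau\wedge n)^2\}.$$

For every $n$,

$$sD(s)=\mathrm E_0\{f\,Y_n1\{\tau\le n\}\}+\sum_lw_l\,\mathrm E_{sc_l}\{f\,1\{\tau>n\}\}. \tag{14}$$

**Lemma 1** *For $0<s\le1/4$ and every $n$, $\ \mathrm E_0\{Z_{l,n}^4\}\le Ke^{24s^2n}v_n$.*

**Proof.** Drop the index $l$, and let $\eta$ be the first time at which $L_t\ge2$. Up to time $\eta$ the increments of $L$ are bounded by $4s\,1\{t\le\tau\}$. Burkholder's inequality gives

$$\mathrm E_0\{Z_{\eta\wedge n}^4\}\le Kv_n .$$

This bounds the contribution of $\{\eta>n\}$, and it also shows that $\mathrm P_0\{\eta\le n\}\le Kv_n$.

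On $\{\eta\le n\}$ we have $L_\eta\le3$ and $Z_n\le\max_{\eta\le t\le n}L_t$. For a fair sign $\xi$ and $|y|\le2s$,

$$\mathrm E\{(1+y\xi)^4\}=1+6y^2+y^4\le e^{24s^2}.$$

On this event, Doob's inequality bounds the conditional mean of $Z_n^4$, given the history at time $\eta$, by $Ke^{24s^2n}$. Multiplying by $\mathrm P_0\{\eta\le n\}$ completes the proof. □

**Lemma 2** *For $0<s\le1/4$ and every $n$, $\ \mathrm E_0\{Y_n^2\}\le Ke^{12s^2n}v_n$.*

**Proof.** The two identities defining a relation give $Y_0=0$ and $\sum_lw_la_{l,t}=0$. Hence

$$Y_t-Y_{t-1}=s\,\xi_t\sum_lw_la_{l,t}(L_{l,t-1}-1).$$

These increments are orthogonal and vanish after $\tau$. Two applications of the Cauchy-Schwarz inequality give

$$\mathrm E_0\{Y_n^2\}\le4\sum_l|w_l|\,\mathrm E_0\{s^2(\tau\wedge n)Z_{l,n}^2\}\le4\max_l\big(v_n\,\mathrm E_0\{Z_{l,n}^4\}\big)^{1/2}.$$

Now apply Lemma 1. □

**Proof of Theorem 1, part 1.** Let $s=2^{-k}$ and $n=4^k$. Then $\mathrm P_0\{\tau>n\}\le v_n$. Since $y\le2+2(y-1)^4$ for all $y>0$, Lemma 1 gives

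$$\mathrm P_{sc_l}\{\tau>n\}=\mathrm E_0\{L_{l,n}1\{\tau>n\}\}\le2\mathrm P_0\{\tau>n\}+2\mathrm E_0\{Z_{l,n}^4\}\le Kv_n .$$

Apply the Cauchy-Schwarz inequality to each term of Equation 14, using Lemma 2 for the first. We obtain

$$D(2^{-k})^2\le K\sigma^2v_n/s^2=K\sigma^2\,\mathrm E_0\{\min(4^{-k}\tau^2,\,4^k)\}.$$

Splitting the sum at $4^k=\tau$ shows that $\sum_k\min(4^{-k}\tau^2,4^k)\le\frac83\tau$. This proves part 1. □

**Proof of Theorem 1, part 2.** Let $J$ be large and put $b=\lfloor(\log J)/24\rfloor$. For $J<k\le2J$ take $s=2^{-k}$ and define

$$m_k=\lfloor4^k/J\rfloor,\qquad N_k=b\,4^k,\qquad B_k=\{m_k<\tau\le N_k\}.$$

Then $\log\log N_k\le2\log J$. Let $K'$ denote a constant that may depend on $G$ and $\sigma$, but not on $J$ or $k$. The tail assumption gives, for $n\le N_{2J}$,

$$\mathrm E_0\{(\tau\wedge n)^2\}=\sum_{t=0}^{n-1}(2t+1)\mathrm P_0\{\tau>t\}\le K'n\log J. \tag{15}$$

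Use Equation 14 with $n=N_k$. Since $Y_{N_k}=Y_{m_k}$ on $\{\tau\le m_k\}$,

$$|D(2^{-k})|\le2^k\sigma\sqrt{G(N_k)}+2^k\sigma\|Y_{m_k}\|_2+2^k\|Y_{N_k}\|_2\,\|f1_{B_k}\|_2 .$$

The first term equals $\sigma\sqrt{N_kG(N_k)/b}$. It tends to zero uniformly in $k$, because $N_kG(N_k)=o(\log J)$.

By Lemma 2 and Equation 15, the second term is at most $K'\sqrt{(\log J)/J}$.

For the third term, the same two results and $e^{12b}\le J^{1/2}$ give

$$2^k\|Y_{N_k}\|_2\le K'J^{1/4}\log J .$$

The event $B_k$ requires $4^k/J<\tau\le b\,4^k$, so at most $1+\log_4(bJ)$ of these events occur together. Therefore $\sum_k\|f1_{B_k}\|_2^2\le K'\log J$, and by the Cauchy-Schwarz inequality

$$\sum_{k=J+1}^{2J}\|f1_{B_k}\|_2\le K'\sqrt{J\log J}.$$

The average of the third term over $J<k\le2J$ is thus at most $K'J^{-1/4}(\log J)^{3/2}$. All three averages tend to zero. □

## References

Asi, H., Carmon, Y., Jambulapati, A., Jin, Y., & Sidford, A. (2021). Stochastic bias-reduced gradient methods. *Advances in Neural Information Processing Systems, 34*.

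Bellemare, M. G., Ostrovski, G., Guez, A., Thomas, P. S., & Munos, R. (2016). Increasing the action gap: New operators for reinforcement learning. *Proceedings of AAAI*.

Blanchet, J. H., & Glynn, P. W. (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Proceedings of the Winter Simulation Conference*.

Blumenthal, S., & Cohen, A. (1968). Estimation of the larger of two normal means. *Journal of the American Statistical Association, 63*, 861-876.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Annals of Probability, 1*, 19-42.

Daley, B. (2026). Gated Q-learning: Add off-policy bias to taste. arXiv:2607.28916.

Efroni, Y., Dalal, G., Scherrer, B., & Mannor, S. (2018). Beyond the one-step greedy approach in reinforcement learning. *Proceedings of ICML*.

Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics, 35*, 36-72.

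Ghanem, A., & Ghogho, M. (2026). Upper-expectile multi-step Q-learning for off-policy reinforcement learning. arXiv:2608.02034.

Hirano, K., & Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica, 80*, 1769-1790.

Jaakkola, T., Jordan, M. I., & Singh, S. P. (1994). On the convergence of stochastic iterative dynamic programming algorithms. *Neural Computation, 6*, 1185-1201.

Kozuno, T., Tang, Y., Rowland, M., Munos, R., Kapturowski, S., Dabney, W., Valko, M., & Abel, D. (2021). Revisiting Peng's Q(λ) for modern reinforcement learning. *Proceedings of ICML*.

Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *University of California Publications in Statistics, 1*, 277-330.

McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications, 17*, 301-315.

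Munos, R., Stepleton, T., Harutyunyan, A., & Bellemare, M. G. (2016). Safe and efficient off-policy reinforcement learning. *Advances in Neural Information Processing Systems, 29*.

Nacu, Ş., & Peres, Y. (2005). Fast simulation of new coins from old. *Annals of Applied Probability, 15*, 93-115.

Rhee, C.-H., & Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research, 63*, 1026-1043.

Rowland, M., Dabney, W., & Munos, R. (2020). Adaptive trade-offs in off-policy learning. *Proceedings of AISTATS*.

Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Annals of Statistics, 24*, 2477-2498.

Sutton, R. S. (1988). Learning to predict by the methods of temporal differences. *Machine Learning, 3*, 9-44.

Watkins, C. J. C. H. (1989). *Learning from delayed rewards.* PhD thesis, University of Cambridge.

Wolfowitz, J. (1947). The efficiency of sequential estimates and Wald's equation for sequential processes. *Annals of Mathematical Statistics, 18*, 215-230.
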